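# The trade-off between entanglement and risk in estimating Bell diagonal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes share $N$ copies of an unknown two-qubit Bell diagonal state. They may use collective local operations, unlimited classical communication, and $\kappa\log_2N$ additional ebits. We show that, for fixed $\kappa\ge0$ and $N\to\infty$, the minimax Hilbert-Schmidt risk is $[3/4+\Theta(1/(1+\kappa))]/N$, whereas Bell state measurements give $3/(4N)$. Consequently, the minimax risk of Bell state measurements, or their average risk under the uniform prior, is reached to leading order if and only if the number of ebits grows faster than $\log N$. The lower bound rests on an uncertainty relation. For small fixed $\varepsilon$ and large $N$, any state of $N$ qubit pairs in which the three summed Pauli parities have total variance at most $\varepsilon N$ has entanglement of formation $\Omega(\varepsilon^{-1}\log N)$.

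## I. Introduction

A noisy link of a quantum network is commonly described by the weights with which it delivers the four Bell states. The best measurement of these weights is the Bell state measurement, which separated nodes cannot perform without consuming entanglement. Calibrating a link therefore involves a trade-off between precision and the resource that the link is meant to supply.

Kaufmann, Quadeer, and Elkouss [1] analyzed one strategy at each end of this trade-off. Bell state measurements meet the quantum Cramér-Rao bound, and local Pauli parity checks have three times their risk. They left open what collective local operations and classical communication (LOCC) can achieve. Positive results are known when the unknown state is itself sufficiently entangled. LOCC is asymptotically optimal for entangled pure states [2], and it has the optimal order of sample complexity for graph-diagonal states with fidelity bounded above $1/2$ [3].

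Here we make no promise about the state and count the ebits supplied to the nodes, as is done for single nonlocal measurements in Ref. [4]. Teleporting every copy takes $N$ ebits. Coupling the copies weakly to a pointer, with the gate protocol of Cirac, Dür, Kraus, and Lewenstein [5], would take order $\sqrt N$. We prove that, for small fixed $\varepsilon$ and large $N$, coming within a factor $1+\varepsilon$ of the optimal minimax risk takes $\Theta(\varepsilon^{-1}\log N)$ ebits. The dependence on both $\varepsilon$ and $N$ is tight. In particular, no budget of order $\log N$ removes the gap.

The main work is the lower bound, which covers every collective and adaptive protocol. We derive it from a relation between variances and entanglement, in the tradition of Refs. [6, 7]. Its closest classical relatives are the anti-concentration theorems for inner products of Chakrabarti and Regev [8] and Rao and Yehudayoff [9]. Those theorems concern independent vectors in $\{\pm1\}^N$ whose entropies sum to more than $N$ bits by a linear margin. Our vectors are dependent and need not have this much entropy, so a different argument is required.

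Section II fixes the notation and collects known tools. Section III states the results, gives the protocol, and proves the lower bound. Section IV discusses what remains open.

## II. Preliminaries

### A. Bell diagonal states and estimation risk

A Bell diagonal state with weights $\theta_1,\dots,\theta_4$ can be written as
$$\rho(t)=\frac14\Big(\mathbb 1+\sum_{i=1}^3t_i\,\sigma_i\otimes\sigma_i\Big).$$
The vector $t$ ranges over a tetrahedron, and $\rho(t)$ is separable when $|t|_1\le1$. The risk of an estimator is the expectation of $\operatorname{tr}(\hat\rho-\rho)^2=|\hat t-t|^2/4$.

On $N$ pairs, the summed parities
$$S_i=\sum_{k=1}^N\sigma_i^{(k)}\otimes\sigma_i^{(k)},\qquad i=1,2,3,$$
commute and are determined by Bell state measurements. The estimator $\hat t_i=S_i/N$ has risk $q(t)/N$, where
$$q(t)=1-\sum_j\theta_j^2=\frac{3-|t|^2}{4}.$$
This is the quantum Cramér-Rao bound [1]. The maximum of $q$ is $3/4$ and its uniform average is $3/5$. Bell state measurements reduce the model to a multinomial one without loss. Hence, for any prior $\pi$ with a continuous density, every estimator has average risk at least $(\int q\,d\pi-o(1))/N$.

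An *$E$-ebit estimator* is an LOCC protocol between Alice and Bob that acts on $\rho(t)^{\otimes N}$ and $E$ ebits. Local memory, the number of rounds, and classical communication are unrestricted. Let $R_N(E)$ be the minimax risk of such estimators, and $r_N(E)$ their least average risk under the uniform prior.

### B. Known inequalities

Entropies $H$ and mutual informations $I$ are in nats. We write $\|\cdot\|_p$ for Schatten norms.

*Van Trees inequality* [10]. Let $F(t)$ be the Fisher information matrix of a measurement. Let $\pi$ be a smooth prior, compactly supported inside the tetrahedron, with finite Fisher information $I_\pi$. Then
$$\mathbb E|\hat t-t|^2\ge\frac{9}{\int\operatorname{tr}F\,d\pi+I_\pi}.\tag{1}$$

*Fidelity* [11]. For positive semidefinite $N\times N$ matrices, $\Phi(\Gamma,\Gamma')=\|\sqrt\Gamma\sqrt{\Gamma'}\|_1$ is symmetric, monotone, and jointly concave. For traces at most $N$, the Cauchy-Schwarz and Powers-Størmer inequalities give
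$$\Phi(\Gamma,\Gamma')^2\le N\operatorname{tr}\Gamma\Gamma',\qquad|\Phi(\Gamma,\Gamma')-\Phi(\tilde\Gamma,\Gamma')|\le\sqrt{N\|\Gamma-\tilde\Gamma\|_1}.\tag{2}$$
By concavity and the law of total covariance, the expected fidelity of two conditional covariance matrices cannot decrease when the conditioning is made coarser.

*Substate theorem* [12]. For states $\rho,\sigma$ and $0<\delta<1$, there is a state $\tilde\rho$ with
$$\|\rho-\tilde\rho\|_1\le2\delta,\qquad\tilde\rho\le(1-\delta^2)^{-1}e^{(D(\rho\|\sigma)+\ln2)/\delta^2}\sigma.\tag{3}$$

### C. Gaussian observations

A *Gaussian observation* of a random vector $X\in\{\pm1\}^N$ is the process $G_u=uX+\mathcal B_u$, where $\mathcal B$ is an independent standard Brownian motion. Given $G_u$, the earlier path is independent of $X$. Put $a_u=\mathbb E[X|G_u]$ and $\Gamma_u=\operatorname{cov}(X|G_u)$. The filtering equations that underlie stochastic localization [13] state that $dG_u-a_u\,du$ is the increment of a standard Brownian motion, called the innovation, and that
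$$da_u=\Gamma_u\,(dG_u-a_u\,du),\qquad\int_0^\infty\mathbb E\|\Gamma_u\|_2^2\,du\le N.\tag{4}$$

## III. Results

**Theorem III.1 (Trade-off).** There are absolute constants $c,C>0$ such that, for every fixed $\kappa\ge0$ and $E_N=\lfloor\kappa\log_2N\rfloor$,
$$\frac34+\frac c{1+\kappa}\le\liminf_{N\to\infty}NR_N(E_N)\le\limsup_{N\to\infty}NR_N(E_N)\le\frac34+\frac C{1+\kappa}.$$
The upper bound is achieved with risk at most $[q(t)+C/(1+\kappa)+o(1)]/N$, uniformly in $t$.

**Corollary III.1.1.** For any sequence $E_N$, the following are equivalent:

1. $NR_N(E_N)\to3/4$;
2. $Nr_N(E_N)\to3/5$;
3. $E_N/\log N\to\infty$.

The lower bound follows from a statement about arbitrary states.

**Theorem III.2 (Uncertainty relation).** There are absolute constants $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0(\varepsilon)$, every state of $N$ qubit pairs with $\sum_i\operatorname{var}S_i\le\varepsilon N$ has entanglement of formation greater than $(c/\varepsilon)\ln N$.

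### A. Estimation with few ebits

Weak nonlocal gates become cheap if Bob's qubits may be measured afterwards. Alice applies the interaction to fresh ancillas, which remain almost unexcited and can be compressed. Bob then uses these ancillas in his measurement.

**Lemma III.3 (Weak gates).** There is an absolute constant $C$ with the following property. Let $\Omega(z)$ be Hermitian two-qubit operators of norm at most $\eta\le1/C$, controlled by a register $z$ of Alice, and let $k\ge CN\eta^2$ be a positive integer. Consider the controlled gate $(e^{i\Omega(z)})^{\otimes N}$, followed by a measurement of each of Bob's qubits in a random Pauli basis. It can be implemented by LOCC with $2k\lceil\log_2(3N+1)\rceil$ ebits, with trace-distance error at most $C(\sqrt N\eta^2+2^{-k/2})$ on every input.

*Proof.* We first treat one pair. Let $P_m=(\mathbb 1\pm\sigma_a)/6$ be Bob's six POVM elements. They span the Hermitian operators. Hence, for $b,b'\in\{1,2,3\}$, there are real numbers $c_b(m)$ and Hermitian $3\times3$ matrices $\gamma(m)$ with
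$$\sum_mc_b(m)P_m=\sigma_b,\qquad\sum_m\gamma_{bb'}(m)P_m=\sum_m(\sigma_b-c_b(m))P_m(\sigma_{b'}-c_{b'}(m)).$$
Take an ancilla with basis $|0\rangle,\dots,|3\rangle$. For a large constant $g$, choose vectors $v_b(m)\perp|0\rangle$ with Gram matrix $g^2\mathbb 1-\gamma(m)$. Bob's operation on the ancilla and his qubit is
$$|0\rangle\phi\mapsto\sum_m|m\rangle|0\rangle\sqrt{P_m}\,\phi=:V\phi,$$
$$|b\rangle\phi\mapsto\frac1g\sum_m|m\rangle\Big(|0\rangle\sqrt{P_m}\,(\sigma_b-c_b(m))\phi+|v_b(m)\rangle\sqrt{P_m}\,\phi\Big).$$
The two identities above say that this map is an isometry.

Write $\Omega=A_0\otimes\mathbb 1+\sum_bA_b\otimes\sigma_b$. Alice prepares the ancilla in $|0\rangle$, applies $\exp[ig\sum_bA_b\otimes(|b\rangle\langle0|+\mathrm{h.c.})]$, and sends the ancilla to Bob. He applies his isometry, announces $m$, and returns the ancilla. Alice then applies
$$\exp\Big[iA_0+i\sum_bc_b(m)A_b-i\sum_bA_b\otimes(|v_b(m)\rangle\langle0|+\mathrm{h.c.})\Big].$$
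Expanding to first order, the overall isometry is $T(\Omega)=V(\mathbb 1+i\Omega)+O(\|\Omega\|^2)$.

It follows that $T^\dagger VV^\dagger T=\mathbb 1-O(\|\Omega\|^4)$. By the polar decomposition, $V^\dagger T(\Omega)=e^{if(\Omega)}+O(\|\Omega\|^4)$, where $f$ is smooth, vanishes at $0$, and has the identity as its derivative there. Alice uses $f^{-1}(\Omega)$ in place of $\Omega$. The resulting isometry satisfies $(Ve^{i\Omega})^\dagger T=\mathbb 1+O(\eta^4)$, and therefore
$$\|T^{\otimes N}-(Ve^{i\Omega})^{\otimes N}\|^2=O(N\eta^4),$$
uniformly in $z$.

After Alice's first step, any $k$ given ancillas are all excited with probability at most $(C'\eta^2)^k$, for every input. Thus more than $k$ are excited with probability at most $\binom Nk(C'\eta^2)^k\le2^{-k}$. The subspace with at most $k$ excitations has dimension at most $(3N+1)^k$. Bob's operation preserves it, because he never excites $|0\rangle$. Teleporting this subspace once in each direction proves the lemma. ∎

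*Proof of the upper bound in Theorem III.1.* Fix $L\ge3$. Spend $\lceil N/L^2\rceil$ copies on each parity check to obtain a preliminary estimate $\tilde t$, and let $n$ copies remain.

Alice prepares a pointer on $[-L,L]^3$ with wave function $\prod_iL^{-1/2}\cos(\pi z_i/2L)$, the window familiar from optimal clocks [14]. Apply Lemma III.3 to the $n$ copies with
$$\Omega(z)=n^{-1/2}\sum_iz_i\,\sigma_i\otimes\sigma_i,\qquad k=\lceil9CL^2\rceil.$$
For the ideal gate, measuring the pointer's momentum gives $S_i/\sqrt n$ plus independent centered noise of variance $\pi^2/4L^2$. Dividing by $\sqrt n$ gives an estimator of risk $[q(t)+O(L^{-2})]/N$.

To control the implementation error, clip coordinate $i$ to the interval of radius $L^2/\sqrt N$ about $\tilde t_i$. If this interval contains $t_i$, clipping does not increase the error and bounds it by $2L^2/\sqrt N$. The implementation error then adds $[O(L^42^{-k/2})+o(1)]/N$ to the risk. Otherwise the error is at most $2|\tilde t_i-t_i|$, which contributes $O(L^4e^{-L^2/2})/N$ by Hoeffding's inequality.

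The risk is thus $[q(t)+O(L^{-2})+o(1)]/N$, using $O(L^2\log N)$ ebits. For large $\kappa$, take $L^2$ to be a small constant times $\kappa$. For bounded $\kappa$, parity checks alone suffice. ∎

### B. Covariances in three bases

The lower bound starts from the fact that Alice's and Bob's fluctuations cannot be nearly orthogonal in all three Pauli bases.

**Lemma III.4 (Three bases).** Take any two $N$-qubit states, and let $\Gamma_i,\Gamma_i'$ be the covariance matrices of the outcomes of measuring $\sigma_i$ on every qubit. For large $N$, $\sum_i\Phi(\Gamma_i,\Gamma_i')\ge c_*N$, where $c_*>0$ is absolute.

*Proof.* Suppose the sum is $o(N)$ along a sequence. Let $A_i,A_i'$ be the uncentered second-moment matrices. By the pigeonhole principle, there is a slowly vanishing $\eta$ such that these six matrices have $o(N)$ eigenvalues in $(\eta^2,\eta]$ and $\Phi(\Gamma_i,\Gamma_i')=o(\eta N)$. Let $K_i,K_i'$ be their spectral projectors onto $[0,\eta^2]$.

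Up to isometries, $\sqrt{A_i}\sqrt{A_i'}$ is a perturbation of $\sqrt{\Gamma_i}\sqrt{\Gamma_i'}$ of rank at most two. So the product of the spectral projectors onto $(\eta,\infty)$ has squared Hilbert-Schmidt norm at most $2+\Phi(\Gamma_i,\Gamma_i')/\eta$. Hence
$$\operatorname{tr}(\mathbb 1-K_i)(\mathbb 1-K_i')=o(N).\tag{5}$$

Fix a site $k$ and real vectors $u,v$. The Hermitian operators $P=\sigma_1^{(k)}\sum_lu_l\sigma_1^{(l)}$ and $Q=\sigma_2^{(k)}\sum_lv_l\sigma_2^{(l)}$ satisfy
$$\sum_lu_lv_l\,\sigma_3^{(k)}\sigma_3^{(l)}=u_kQ+v_kP-\tfrac12(PQ+QP).$$
Take $u,v$ to be the $k$th columns of $K_1,K_2$. The expectations of $P,Q,P^2,Q^2$ then lie in $[0,\eta^2]$, so
$$\sum_l(K_1)_{kl}(K_2)_{kl}(A_3)_{kl}\le3\eta^2.\tag{6}$$
The same holds with the bases permuted, and for the primed matrices.

Put $d_i=(K_i)_{kk}$. Since $\sum_{l\ne k}(K_i)_{kl}^2=d_i(1-d_i)$, Eq. (6) gives
$$d_1d_2-\sqrt{d_1d_2(1-d_1)(1-d_2)}\le3\eta^2.$$
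By the arithmetic-geometric mean inequality, $d_i+d_j\le1+6\eta^2$ for $i\ne j$, and likewise for $d_i'$. Equation (5) gives $\operatorname{tr}K_i+\operatorname{tr}K_i'\ge N-o(N)$, so these six inequalities are asymptotically tight on average over $k$. Thus all $d_i,d_i'$ equal $1/2+o(1)$ at all but $o(N)$ sites. Together with Eq. (5), this implies $\|\mathbb 1-K_i-K_i'\|_2^2=o(N)$.

Let $\mathcal T(M_1,M_2,M_3)=\sum_{kl}\prod_j(M_j)_{kl}$. By the Schur product theorem, the entrywise product of $K_1$ and $K_2$ lies between $0$ and $\mathbb 1$. Also, $\mathbb 1-K_3$ is at most $A_3/\eta$ plus a projector of rank $o(N)$. Summing Eq. (6) over $k$ therefore gives
$$\mathcal T(K_1,K_2,\mathbb 1-K_3)=o(N).$$
In the primed version of this relation, replace each $K_i'$ by $\mathbb 1-K_i$. By Cauchy-Schwarz the error is $o(N)$, so
$$\mathcal T(\mathbb 1-K_1,\mathbb 1-K_2,K_3)=o(N).$$
When the last two expressions are added, the terms with $k\ne l$ cancel. The diagonal terms sum to $N/4+o(N)$, a contradiction. ∎

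The overlap survives weak observation of the outcomes.

**Lemma III.5 (Three bases, weakly observed).** There are absolute constants $\tau,c_0>0$ such that, for large $N$, every state of $N$ pairs has a basis $i$ with the following property. Let $X,Y$ be Alice's and Bob's outcomes in basis $i$, and let $G,G'$ be Gaussian observations of $X,Y$ with independent noises. Then, for all $u,s\le3\tau$,
$$\mathbb E\,\Phi\big(\operatorname{cov}(X|G_u,G_s'),\operatorname{cov}(Y|G_u,G_s')\big)\ge c_0N.$$

*Proof.* The four possible laws of the observation of one pair at time $3\tau$ have a common part of mass at least $1-p$, where $p=2\sqrt{3\tau}$. The observations can thus be simulated by revealing each pair independently with probability $p$. It suffices to prove the bound for this finer conditioning.

Assign each pair to sets $T_1,T_2,T_3$ with probability $p$ each, and otherwise to $U$. Measure $T_i$ in basis $i$, and apply Lemma III.4 to the two marginals left on $U$. In the $i$th term, forget the outcomes outside $T_i$, which cannot decrease its expectation.

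Finally, if $\Pi$ projects onto the coordinates in $U$, the fidelity of two covariance matrices restricted to $U$ is
$$\|\sqrt\Gamma\,\Pi\sqrt{\Gamma'}\|_1\le\Phi(\Gamma,\Gamma')+|U^c|.$$
The three unrestricted expected fidelities therefore sum to at least $[c_*(1-3p)-3p-o(1)]N$. For small $\tau$, one of them is at least $c_*N/6$. ∎

### C. Conditioning on little information

**Lemma III.6 (Stability).** In the setting of Sec. II C, fix $u_0$. Let $w$ be a random variable such that the noise increments after $u_0$ are independent of $(X,G_{u_0},w)$, and put $\iota=I(w;X|G_{u_0})$. Let $a^w_u,\Gamma^w_u$ be the mean and covariance of $X$ given $w$ and the path $G_{[u_0,u]}$.

(a) For $v\ge u_0$ and $h>0$,
$$\mathbb E|a_v^w-a_v|^2\le4\iota/h+2\,\mathbb E|a_{v+h}-a_v|^2.$$

(b) If $\iota\le N^{1/4}$, then $\int\mathbb E\|\Gamma_u^w-\Gamma_u\|_1\,du=O(N^{15/16})$ on every bounded interval after $u_0$.

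*Proof.* Put $\Delta_u=a_u^w-a_u$. Girsanov's formula and data processing give
$$\int_{u_0}^\infty\mathbb E|\Delta_u|^2\,du=2I(w;G_{[u_0,\infty)}|G_{u_0})\le2\iota.$$
For $u\ge v$, $\Delta_v$ is a conditional expectation of $\Delta_u+a_u-a_v$. Apply Jensen's inequality and average over $u\in[v,v+h]$ to get (a).

Let $W$ be the innovation given $w$. By Eq. (4),
$$d\Delta=(\Gamma^w-\Gamma)\,dW-\Gamma\Delta\,du.$$
The function $(\sqrt N+|\Delta|^2)^{1/2}$ is convex and $1$-Lipschitz. Where $|\Delta|^2\le\sqrt N$, its Hessian is at least $\frac13N^{-1/4}\mathbb 1$. Itô's formula gives
$$\tfrac16N^{-1/4}\int\mathbb E\big[\|\Gamma^w-\Gamma\|_2^2\,;\,|\Delta|^2\le\sqrt N\big]du\le2\sqrt N+\int\mathbb E|\Gamma\Delta|\,du\le2\sqrt N+\sqrt{2\iota N}.$$
The integral on the left is therefore $O(N^{7/8})$. On this event, use $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$. The complementary event has integrated probability at most $2\iota/\sqrt N$, and the trace norm never exceeds $2N$. This proves (b). ∎

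The next lemma is the source of the factor $\log N$. Its proof uses the exponentiated-gradient method for learning quantum states [15].

**Lemma III.7 (Classical summary).** Let $\alpha$ label an ensemble of states $\rho_\alpha$ with average $\sigma$ and Holevo information at most $\iota$. Let $Y$ be the outcome of a fixed measurement, and let $0<\delta\le1/2$. Put
$$K=e^{2(\iota+1)/\delta^3},\qquad n=\lceil K^2(1+H(\sigma))/\delta^2\rceil.$$
There is a variable $w$, consisting of independent randomness and at most $n$ bits computed from that randomness and $Y$, such that $\alpha$ and $Y$ are nearly independent given $w$. Precisely, the law of $(\alpha,Y,w)$ is within total variation $6\delta$ of $p(w)p(\alpha|w)p(Y|w)$.

*Proof.* Apply Eq. (3) when $D(\rho_\alpha\|\sigma)\le\iota/\delta$, and put $\tilde\rho_\alpha=\sigma$ otherwise. Then $\mathbb E\|\rho_\alpha-\tilde\rho_\alpha\|_1\le4\delta$. On the support of $\sigma$, the operators $O_\alpha=\sigma^{-1/2}\tilde\rho_\alpha\sigma^{-1/2}$ satisfy $0\le O_\alpha\le K$.

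For the POVM element $P_y$, put $\sigma_y=\sqrt\sigma P_y\sqrt\sigma/\operatorname{tr}\sigma P_y$. The density of $(\alpha,Y)$ relative to the product of its marginals is within $4\delta$ in $L^1$ of $\operatorname{tr}O_\alpha\sigma_y$. Also, $\mathbb ED(\sigma_Y\|\sigma)\le H(\sigma)$.

Draw independent labels $\alpha_1,\dots,\alpha_n$ from the law of $\alpha$. Starting from $\omega_1=\sigma$, define
$$s_j=\operatorname{sign}\operatorname{tr}O_{\alpha_j}(\sigma_Y-\omega_j),\qquad\omega_{j+1}\propto\exp(\ln\omega_j+\eta s_jO_{\alpha_j}),$$
with $\eta=\delta/K^2$ and $\operatorname{sign}0=1$. The Golden-Thompson inequality and Hoeffding's lemma give
$$D(\sigma_Y\|\omega_{j+1})\le D(\sigma_Y\|\omega_j)-\eta\,|\operatorname{tr}O_{\alpha_j}(\sigma_Y-\omega_j)|+\eta^2K^2.$$
Summing shows that $\mathbb E|\operatorname{tr}O_{\alpha_j}(\sigma_Y-\omega_j)|\le2\delta$ for uniform $j\le n$.

Let $w$ consist of $j$ and the labels and signs before step $j$. It determines $\omega_j$, and $\alpha_j$ is independent of $(Y,w)$. Hence $p(\alpha|Y,w)=p(\alpha|Y)$ is on average within $L^1$ distance $6\delta$ of a measure determined by $w$. By Jensen's inequality it is within $12\delta$ of $p(\alpha|w)$. ∎

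### D. The uncertainty relation

We reveal Alice's outcomes in about $1/\varepsilon$ stages. If the entanglement is small, some stage carries little Holevo information. The part of $S_i$ that is still unrevealed after this stage can be measured with a quantum message that says almost nothing about the stage. Small variance then fixes the contribution of the stage itself, and the preceding lemmas show that this is impossible.

*Proof of Theorem III.2.* In any pure-state decomposition, at least half of the weight has total variance at most $2\varepsilon N$. Up to a change of constants, it suffices to treat pure states.

Absolute constants $R$, $\Lambda\le1$, $\delta\le1/2$, and $c$ will be chosen in this order. Put
$$\varepsilon_0=\tau\delta^2,\qquad\ell=\varepsilon/\delta^2\le\tau,\qquad\lambda=\Lambda/\sqrt{\ell N}.$$
Fix $\varepsilon$. Suppose that, for a sequence $N\to\infty$, there are pure states with total variance at most $\varepsilon N$ and $H(\mathsf B)\le(c/\varepsilon)\ln N$, where $\mathsf B$ is Bob's system. Asymptotic notation in this proof may depend on $\varepsilon$. Take $X,Y,G,G'$ from Lemma III.5, and put $S=\langle X,Y\rangle$, so that $\operatorname{var}S\le\varepsilon N$.

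**Step 1: choosing a stage.** The functions $u\mapsto\mathbb E|X-a_u|^2/N$ are nonincreasing with values in $[0,1]$. Pass to a subsequence along which they converge pointwise. Inside $[0,3\tau]$ there are at least $\tau/\ell$ disjoint intervals of length $\ell$ that end at continuity points of the limit.

The function $I(G_u;\mathsf B)$ is nondecreasing and at most $H(\mathsf B)$. Along a further subsequence, one of these intervals $[u_0,u_1]$ therefore satisfies
$$I(G_{u_1};\mathsf B|G_{u_0})\le\frac{2c}{\tau\delta^2}\ln N,\qquad\mathbb E|a_{u_1}-a_{u_0}|^2\le\frac{2\ell N}\tau.\tag{7}$$
Write $a=a_{u_1}$ and $\xi=X-a$. Since $u_1$ is a continuity point, Lemma III.6(a) shows that
$$\mathbb E|a^w_{u_1}-a|^2=o(N)\quad\text{whenever }\iota=o(N).\tag{8}$$
This holds for conditioning that starts at any time up to $u_1$.

**Step 2: measuring the remainder.** Consider the following experiment. Alice measures $X$ and generates $G$. She prepares a uniform superposition of pointer values $j=0,\dots,J-1$, where $J=\lceil1/\delta\rceil$. Controlled on $j$, she prepares $N$ oscillators $\mathsf M=\mathsf M_1\cdots\mathsf M_N$ in the coherent states
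$$(2\pi)^{-1/4}\exp\big(-z_l^2/4-ij\lambda\xi_lz_l/\sqrt\tau\big),$$
and sends them to Bob.

Bob coherently adds $\sqrt\tau Y_l$ to each position $z_l$, measures the positions, and announces the result $m$. Alice removes the known phase $e^{-ij\lambda\langle\xi,m\rangle/\sqrt\tau}$, which leaves the phase $e^{ij\lambda\langle\xi,Y\rangle}$. A $2J$-point Fourier measurement of the pointer gives a root of unity $Z$. Finally, Bob measures $Y$.

The vector $m-\sqrt\tau Y$ is a standard Gaussian independent of $(X,Y,G)$, whose law is unchanged. We may thus identify $\sqrt\tau m$ with $G'_\tau$. Moreover,
$$\mathbb E[Z|X,Y,G,m]=(1-1/J)\,e^{i\lambda\langle\xi,Y\rangle}.$$
Since $\lambda\sqrt{\operatorname{var}S}\le\delta$,
$$\big|\mathbb E\,Ze^{i\lambda\langle a,Y\rangle}\big|=(1-1/J)\,|\mathbb Ee^{i\lambda S}|\ge1-2\delta.\tag{9}$$

**Step 3: the message says little about the stage.** The state received by Bob is a mixture over $j$. For $j=0$ the message is the vacuum. Fix $j\ge1$, put $\beta=j^2\lambda^2/\tau=\Theta(1/N)$, and let $\bar n=\beta\,\mathbb E|\xi|^2=O(1)$ be the mean number of excitations. Thermal states maximize entropy, so
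$$H(\mathsf M)\le\bar n\ln N+O(1).\tag{10}$$
We claim that also
$$H(\mathsf M|\mathsf B,G_{u_1})\ge\bar n\ln N-o(\ln N).\tag{11}$$

To prove this, reveal randomly chosen coordinates of $X$, as in correlation rounding [16]. We have $H(\mathsf{BM})=O(\ln N)$. By the chain rule, there is a random set $T$ of at most $N/\ln N$ sites such that $\mathcal C=(G_{u_1},T,X_T)$ satisfies
$$\sum_lI(X_l;\mathsf{BM}|\mathcal C)=O(\ln^2N).$$
Put $v_l=\operatorname{var}(X_l|\mathcal C)$. Equation (8), applied to $w=(T,X_T)$, gives $\sum_l\mathbb Ev_l=\mathbb E|\xi|^2-o(N)$.

Given $\mathcal C$, the state of $\mathsf M_l$ is determined by $X_l$. We may therefore consider $n=\lceil\ln^2N\rceil$ copies $\mathsf M_l^n$ of it. Strong subadditivity and data processing give
$$n\,H(\mathsf M_l|\mathsf B\mathsf M_{<l},\mathcal C)\ge H(\mathsf M_l^n|\mathsf B\mathsf M_{<l},\mathcal C)\ge H(\mathsf M_l^n|\mathcal C)-I(X_l;\mathsf{BM}|\mathcal C).$$
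Given $\mathcal C$, the system $\mathsf M_l^n$ is a mixture of two pure states with squared overlap $e^{-4n\beta}$. Its two eigenvalues have product $v_l(1-e^{-4n\beta})/4$. As $n\beta=N^{-1+o(1)}$, its entropy is at least $(1-o(1))\,v_ln\beta\ln N$, uniformly in $v_l$. Dividing by $n$ and summing over $l$ proves Eq. (11).

Equations (10) and (11) give $I(G_{u_1};\mathsf M|\mathsf B,G_{u_0},j)=o(\ln N)$. Let $\mathsf B'$ be Bob's system just before he measures $Y$. By Eq. (7), data processing, and $H(Z)=O(1)$,
$$I(G_{u_1},Z;\mathsf B'|G_{u_0},m)\le\Big(\frac{2c}{\tau\delta^2}+o(1)\Big)\ln N.\tag{12}$$
Bob has applied only a unitary and a position measurement, which do not increase average entropy. Thus $H(\mathsf B'|G_{u_0},m)\le H(\mathsf{BM})=O(\ln N)$.

**Step 4: passing to independent variables.** For each value of $(G_{u_0},m)$, apply Lemma III.7 with $\alpha=(G_{u_1},Z)$. Take $w$ to be trivial when the Holevo information or the entropy exceeds $1/\delta$ times its mean. This happens with probability at most $2\delta$.

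If $c$ is a sufficiently small multiple of $\tau\delta^6$, Eq. (12) gives $K\le N^{1/10}$. The summary then has $O(N^{1/5}\ln N)$ bits. Put $\mathcal W=(G_{u_0},m,w)$. Up to total variation $8\delta$, the pair $(a,Z)$ is independent of $Y$ given $\mathcal W$.

Define $\chi(v)=\mathbb E[e^{i\lambda\langle v,Y\rangle}|\mathcal W]$ for $v\in\mathbb R^N$. Equation (9) implies $\mathbb E(1-|\chi(a)|)\le18\delta$. Given $\mathcal W$, draw an independent copy $\tilde a$ of $a$, and put $D=a-\tilde a$. The quantity $\sqrt{2-2|\chi(v)|}$ is the conditional $L^2$ distance of $e^{i\lambda\langle v,Y\rangle}$ from the constant phases. The triangle inequality therefore gives
$$\mathbb E\big(1-|\chi(D)|^2\big)\le144\,\delta.\tag{13}$$

**Step 5: the covariances still overlap.** Define the $\mathcal W$-measurable matrices
$$\bar\Gamma=\frac1\ell\int_{u_0}^{u_1}\mathbb E[\operatorname{cov}(X|\mathcal W,G_u)|\mathcal W]\,du,\qquad\bar\Gamma'=\frac1\tau\int_{2\tau}^{3\tau}\mathbb E[\operatorname{cov}(Y|\mathcal W,G'_s)|\mathcal W]\,ds.$$
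We have $I(X;Y)\le H(\mathsf B)=O(\ln N)$. Hence $I(\mathcal W;X|G_{u_0})$ and $I(\mathcal W;Y|G'_\tau)$ are at most $N^{1/4}$. The variable $\mathcal W$ is computed from $(G_{u_0},m,Y)$ and independent randomness, so it does not involve the later noise increments of either observation.

Apply Lemma III.6(b) on each side, once to $\mathcal W$ and once to the other party's observation. It shows that the two covariances in the integrands differ from those in Lemma III.5 by $o(N)$ in mean trace norm, on average over $u$ and $s$. Equation (2) and joint concavity give
$$\mathbb E\,\Phi(\bar\Gamma,\bar\Gamma')\ge(c_0-o(1))N.$$

For $s\ge2\tau$, the estimator $\hat Y=(G'_s-G'_\tau)/(s-\tau)$ has Gaussian error of covariance at most $\mathbb 1/\tau$, independently of $\mathcal W$. Thus $\bar\Gamma'\le\mathbb 1/\tau$. With $c_1=\sqrt\tau c_0^2$, Eq. (2) yields
$$\mathbb E\operatorname{tr}\bar\Gamma\sqrt{\bar\Gamma'}\ge\sqrt\tau\,\mathbb E\operatorname{tr}\bar\Gamma\bar\Gamma'\ge(c_1-o(1))N.$$

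Let $W$ be the increment over $[u_0,u_1]$ of the innovation of $G$ given $\mathcal W$. It is a centered Gaussian of covariance $\ell\mathbb 1$, independent of $(\mathcal W,\tilde a)$. Equations (4) and (8) give
$$\mathbb E\langle D,\sqrt{\bar\Gamma'}\,W\rangle=\ell\,\mathbb E\operatorname{tr}\bar\Gamma\sqrt{\bar\Gamma'}+o(N)\ge(c_1-o(1))\ell N.\tag{14}$$

Let $\mathcal E$ be the event $|D|^2\le R\ell N$. By Eq. (7), $\mathbb E|D|^2\le4\ell N/\tau$. By Hölder's inequality, the complement of $\mathcal E$ contributes at most
$$(4\ell N/\tau)^{1/2}\,(3\ell^2N^2)^{1/4}\,(4/\tau R)^{1/4}$$
to the left side of Eq. (14). Choose $R$ so that this is at most $c_1\ell N/3$. Since $\mathbb E|W|^2=\ell N$, Cauchy-Schwarz now gives
$$\mathbb E\big[\langle D,\bar\Gamma'D\rangle\,;\mathcal E\big]\ge c_1^2\ell N/4.\tag{15}$$

**Step 6: the contradiction.** Fix $v$ and $s\in[2\tau,3\tau]$. Let $Y_1,Y_2$ be independent copies of $Y$ given $\mathcal W$ and $G'_s$. By Jensen's inequality,
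$$|\chi(v)|^2\le\mathbb E[\cos\lambda\langle v,Y_1-Y_2\rangle\,|\,\mathcal W].$$
Comparing both copies with $\hat Y$ bounds the conditional fourth moment of $\langle v,Y_1-Y_2\rangle$ by $48|v|^4/\tau^2$. Use $\cos x\le1-x^2/2+x^4/24$ and average over $s$:
$$1-|\chi(v)|^2\ge\lambda^2\langle v,\bar\Gamma'v\rangle-2\lambda^4|v|^4/\tau^2.$$
Substituting $v=D$ on $\mathcal E$ and using Eq. (15),
$$\mathbb E\big(1-|\chi(D)|^2\big)\ge\frac{c_1^2\Lambda^2}4-\frac{2R^2\Lambda^4}{\tau^2}.$$
Choose $\Lambda$ so that the right side is positive. Then choose $\delta$ so that $144\delta$ is smaller, and finally $c$ as in Step 4. None of these choices depends on $\varepsilon$. This contradicts Eq. (13). ∎

### E. The lower bound on the risk

*Proof of the lower bound in Theorem III.1.* Consider an $E_N$-ebit measurement on $n$ copies, where $N/2\le n\le N$. Each normalized POVM element $\omega$ is a mixture of pure states of Schmidt rank at most $2^{E_N}$. For continuous outcomes, the same holds for the POVM density. The entanglement of formation of $\omega$ is therefore at most $2\kappa\ln n$.

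By Theorem III.2, there is an $\varepsilon=c'/(1+\kappa)\le1$, with $c'>0$ absolute, such that $\sum_i\operatorname{var}_\omega S_i\ge\varepsilon n$ for all large $N$. At $t=0$, the score of the outcome $\omega$ is $(\operatorname{tr}\omega S_i)_i$, and the average of $\omega$ is the maximally mixed state. Hence
$$\operatorname{tr}F(0)=3n-\mathbb E\sum_i\operatorname{var}_\omega S_i\le(3-\varepsilon)n.\tag{16}$$

Put $\gamma=\varepsilon/6$ and fix $t$ with $|t|_1\le\gamma$. For small $h$,
$$\rho(t+h)=(1-\gamma)\,\rho\Big(\frac h{1-\gamma}\Big)+\gamma\,\rho\Big(\frac t\gamma\Big).$$
The last state is separable and independent of $h$. An $E_N$-ebit measurement of $\rho(t+h)^{\otimes N}$ is therefore a mixture of $E_N$-ebit measurements on $n\sim\mathrm{Bin}(N,1-\gamma)$ copies of $\rho(h/(1-\gamma))$.

The event $n<N/2$ has vanishing probability, and on it we use $\operatorname{tr}F(0)\le3n$. Convexity of Fisher information and Eq. (16) give
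$$\operatorname{tr}F(t)\le\frac{3-\varepsilon}{1-\gamma}N+o(N)\le(3-\varepsilon/2)N+o(N),$$
uniformly in the measurement and in $|t|_1\le\gamma$. Apply Eq. (1) with a fixed prior $\pi_0$ supported in this region. The average risk under $\pi_0$ is at least
$$\frac{9-o(1)}{4(3-\varepsilon/2)N}\ge\frac{3/4+\varepsilon/8-o(1)}N.\tag{17}$$
This also bounds the minimax risk. ∎

*Proof of Corollary III.1.1.* If $E_N/\log N\to\infty$, the uniform upper bound applies with every $\kappa$. The bound of Sec. II A then gives both limits.

Otherwise, $E_N\le\kappa\log_2N$ along a subsequence for some $\kappa$, and the first limit fails by Theorem III.1. For the second, write the uniform prior as $p\pi_0+(1-p)\pi_1$ with $p>0$ small. Use Eq. (17) for $\pi_0$ and the bound of Sec. II A for $\pi_1$. Since $q\le3/4$, we get $Nr_N(E_N)\ge3/5+p\varepsilon/8-o(1)$ along the subsequence. ∎

## IV. Discussion

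We determined, up to absolute constants, how the minimax risk of Bell diagonal state estimation approaches its unrestricted value as entanglement is supplied. With $\kappa\log_2N$ ebits and $N\to\infty$, the relative excess is of order $1/(1+\kappa)$. At $\kappa=0$, this shows that the collective and adaptive LOCC strategies proposed for study in Ref. [1] cannot close the gap, either in the worst case or under the uniform prior. Whether they improve on the leading minimax constant $9/4$ of parity checks is not decided here.

The lower bound uses only the Schmidt rank of the POVM elements, so it also holds for separable measurements assisted by the same number of ebits. The order $\varepsilon^{-1}\log N$ in Theorem III.2 is optimal, since a stronger relation would contradict the protocol of Sec. III A.

The results have several limits. The constants in the lower bound are not explicit, and $\varepsilon$ is held fixed as $N$ grows. The gap is established only within distance of order $1/(1+\kappa)$ of the maximally mixed state. This gives the sharp rate for the minimax risk, but only the threshold for the average risk. The protocol also uses order $N$ bits of classical communication and memories that hold order $N$ qubits.

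It would be useful to know whether the same rate holds at every state inside the separable octahedron, and how the trade-off continues when the number of ebits is a power of $N$.
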